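\documentclass[10pt, letterpaper]{amsart}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{hyperref}
\allowdisplaybreaks[1]

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{algorithm}[thm]{Algorithm}
\numberwithin{equation}{section}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\dexp}{\operatorname{d\,exp}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\q}{\mathfrak{q}}

\title[The cube-root law of dual block gradient ascent]{The cube-root law of dual block gradient ascent for entropically regularised quantum optimal transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

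\begin{document}

\begin{abstract}
The block gradient ascent method of Randig and von Renesse converges linearly, with a guaranteed rate that degenerates as the marginals become singular. We determine what holds without any bound on their eigenvalues. For every interacting Hamiltonian, the worst-case number of iterations for marginal error $\delta$ has exact order $\delta^{-3/2}$. For singular marginals precisely two rates occur: $1/n$, as in the commutative case, and generically $n^{-1/3}$. In the generic case we identify the leading terms of the potentials, the dual value and the marginal errors.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Entropically regularised quantum optimal transport asks for the state of least free energy among all states of a composite system with two prescribed marginals. Duality and a Sinkhorn iteration with implicit steps were developed in \cite{FGP} and \cite{CGMP}. Randig and von Renesse \cite{RvR} replaced these steps by explicit gradient steps and proved linear convergence for positive definite marginals. Their bound on the rate degenerates with the smallest eigenvalues of the marginals. Their algorithm does not: its step sizes do not involve these eigenvalues, and unlike exact block maximisation it can be run unchanged on pure states. \emph{What does it compute for singular marginals, and how long can it take if nothing is assumed about the marginals?}

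The usual estimates for block methods \cite{BT} do not answer this, since they need a dual maximiser, which need not exist here, cf.\ \cite[Remark 2.6]{CGMPP} and, without regularisation, \cite{CEFZ}. The need for lower spectral bounds and bounded iterates is also pointed out in \cite[App.\ C.1]{Pey}. Summing the gains of the dual functional only shows that $O(\delta^{-2})$ iterations suffice for marginal error $\delta$. Algebraic upper bounds that require no maximiser were obtained for full gradient methods in \cite{CL} and \cite[Sec.\ 7.2]{Hen}. The closest commutative problem is gradient descent on an exponential loss with unattained infimum. There the iterates grow like $\log n$ and the error is essentially $1/n$ \cite{SHN, JT}.

We show that the algorithm always converges to the optimal coupling and that its worst-case iteration count has exact order $\delta^{-3/2}$, already among positive definite marginals. The reason is second-order perturbation theory. A potential barrier of height $a$ on the kernel of a marginal generically leaves an error of order $1/a$, not $e^{-a/\varepsilon}$. Hence $\dot a\approx a^{-2}$ and $a\approx n^{1/3}$. The rescaled potentials converge to the solution of an explicit convex problem, in the spirit of the link between gradient descent and the regularisation path found in \cite{JDST}. The metric in this problem, however, is not the one given by the step sizes. The iterates drift along the direction $(\id,-\id)$, in which the dual functional is constant, and through this drift the alternation of the blocks changes the leading constants.

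\section{Setting and presentation of the results}

\subsection{Operators, tensor sums and partial traces}
Let $\HH_1,\HH_2$ be complex Hilbert spaces of finite dimensions $d_1,d_2\ge2$, and let $d=d_1d_2$. We write $H(\HH)$ for the self-adjoint operators on $\HH$ and identify scalars with multiples of $\id$. Operators and pairs of operators carry the Hilbert-Schmidt inner product $\langle\cdot,\cdot\rangle$ and its norm $\|\cdot\|$. For $z=(U,V)\in H(\HH_1)\times H(\HH_2)$ and an operator $\Gamma$ on $\HH_1\otimes\HH_2$ put
\[
z^\oplus=U\oplus V=U\otimes\id+\id\otimes V,\qquad \cA\Gamma=(\tr_2\Gamma,\tr_1\Gamma),
\]
so that $\tr(z^\oplus\Gamma)=\langle z,\cA\Gamma\rangle$. A Hamiltonian $C\in H(\HH_1\otimes\HH_2)$ is \emph{interacting} if it is not a tensor sum. We write $a\asymp b$ if $a/b$ stays between two positive constants.

\subsection{Primal and dual problem}
Fix $C$, a parameter $\varepsilon>0$ and a pair of states $\mu=(\rho,\sigma)$, which may have kernels. The primal problem is to minimise $F$ over all $\Gamma\ge0$ with $\cA\Gamma=\mu$, and the dual problem is to maximise the concave function $D$, where
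\begin{gather*}
F(\Gamma)=\tr(C\Gamma)+\varepsilon S(\Gamma),\qquad S(\Gamma)=\tr(\Gamma\log\Gamma),\\
D(z)=\langle z,\mu\rangle-\varepsilon\tr\Gamma(z)+\varepsilon,\qquad \Gamma(z)=\exp\Big(\frac{z^\oplus-C}{\varepsilon}\Big).
\end{gather*}
The gradient of $D$ is the marginal error $E(z)=\mu-\cA\Gamma(z)$. Let $P$ and $Q$ be the orthogonal projections onto the ranges of $\rho$ and $\sigma$, and put $\Pi=P\otimes Q$, $\Pi^\perp=1-\Pi$. We use the following part of \cite[Theorem 2.1]{FGP}.

\begin{thm}[Duality]\label{thm:duality}
The primal problem has a unique minimiser $\hat\Gamma$. It satisfies $\hat\Gamma=\Pi\hat\Gamma\Pi$, and on $\ran\Pi$ it equals $\exp((\hat U\oplus\hat V-\Pi C\Pi)/\varepsilon)$ for some $\hat U\in H(\ran P)$ and $\hat V\in H(\ran Q)$.
\end{thm}

We write $\hat F=F(\hat\Gamma)$. Inverses and logarithms of operators supported on $\ran\Pi$ are taken on that subspace.

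\subsection{Description of the algorithm}

\begin{algorithm}[Block gradient ascent, \cite{RvR}]\label{alg}
Given $z_0=(U_0,V_0)$ and step sizes $\eta_1,\eta_2$, compute for $n=0,1,2,\dots$
\begin{align*}
E_{1,n}&=\rho-\tr_2\Gamma(U_n,V_n), & U_{n+1}&=U_n+\eta_1E_{1,n},\\
E_{2,n}&=\sigma-\tr_1\Gamma(U_{n+1},V_n), & V_{n+1}&=V_n+\eta_2E_{2,n}.
\end{align*}
For a precision $\delta>0$, stop at the first $n$ with $\|E_{1,n}\|,\|E_{2,n}\|<\delta$ and return $\Gamma(U_{n+1},V_{n+1})$. The number of iterations is $N_\delta=n+1$.
\end{algorithm}

For the sequence continued without stopping we write
\[
z_n=(U_n,V_n),\quad \Gamma_n=\Gamma(z_n),\quad f_n=\hat F-D(z_n),\quad w_n=z_{n+1}-z_n,\quad g_n=\|w_n\|.
\]
We fix $\eta_0>0$ and allow any step sizes $\eta_1,\eta_2\in[\eta_0,\varepsilon/2]$, which may depend on $\mu$. This covers the choice $\eta_1=\varepsilon e^{-\beta}/d_2$, $\eta_2=\varepsilon e^{-\beta}/d_1$ of \cite{RvR}. There $\beta\ge0$ solves $\varepsilon(e^\beta-\beta-1)=\tr((\rho\otimes\sigma)C)-D(z_0)$, so it is bounded independently of $\mu$.

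A constant is called \emph{uniform} if it depends only on $d_1,d_2,C,\varepsilon,\eta_0,z_0$, and thus not on the marginals. We do not track the dependence on these parameters.

\subsection{Leaking Hamiltonians and the limit problem}\label{subsec:limit}
Consider the complex vector space of operators
\[
\cT=\{T\colon T=\Pi^\perp T\Pi,\ \cA T=0\}.
\]
Its elements are the coherences between $\ran\Pi$ and its complement that the marginals do not detect. We say that $C$ \emph{leaks} if $\tr(CT)\ne0$ for some $T\in\cT$.

If $C$ commutes with $\Pi$, as in classical optimal transport, it does not leak. On the other hand, suppose that one marginal, say $\rho$, is singular. Then $\cT$ contains $|\phi'\rangle\langle\phi|\otimes|\psi'\rangle\langle\psi|$ for all $\phi\in\ran P$, $\phi'\in\ker\rho$, $\psi\in\ran Q$ and $\psi'\perp\psi$. So every $C$ outside a proper linear subspace leaks.

The potentials will escape along the cone $\cR=\{z\colon z^\oplus\le0,\ z^\oplus\Pi=0\}$. The second condition reads $UP\otimes Q=-P\otimes VQ$, so
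\begin{equation}\label{eq:cone}
UP=\alpha P,\qquad VQ=-\alpha Q,\qquad \alpha=\tr(\rho U),\qquad\text{for }(U,V)\in\cR.
\end{equation}
Define a function $h$ on $\cR$ and a quadratic form $\q$ on all pairs by
\begin{align*}
h(z)&=\sup_{T\in\cT}\Big\{-2\re\tr(CT)+\tr\big(z^\oplus T\hat\Gamma^{-1}T^\dagger\big)\Big\},\\
\q(U,V)&=\frac{\|U\|^2}{\eta_1}+\frac{\|V\|^2}{\eta_2}-\frac{(\tr\rho U)^2}{\varepsilon}.
\end{align*}
One has $\|z\|^2/\varepsilon\le\q(z)\le\|z\|^2/\eta_0$. We write $\q(y,z)$ for the associated symmetric bilinear form. The function $h$ is convex, lower semicontinuous and finite at $(-P^\perp,-Q^\perp)$, and $h(sz)=h(z)/s$ for $s>0$. If $C$ leaks, then $h>0$ and $h(0)=+\infty$. In this case there is a unique minimiser
\begin{equation}\label{eq:zeta}
\zeta=(U_*,V_*)=\operatorname*{arg\,min}_{z\in\cR}\Big(h(z)+\frac{\q(z)}{6}\Big),\qquad \kappa:=h(\zeta)=\frac{\q(\zeta)}{3}>0.
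\end{equation}
The last equality follows by differentiating along the ray through $\zeta$.

\subsection{Convergence theorems}

\begin{thm}[Worst case over all marginals]\label{thm:worst}
There is a uniform constant $K$ such that, for all states $\rho,\sigma$, all $n\ge1$ and all $0<\delta\le1$,
\[
0\le f_n\le Kn^{-1/3},\qquad \|z_n\|\le Kn^{1/3},\qquad N_\delta\le K\delta^{-3/2}.
\]
Moreover $\Gamma_n\to\hat\Gamma$. If $C$ is interacting, there is a uniform $c>0$ such that for every $0<\delta\le1$ some states $\rho\ge\delta/d_1$, $\sigma\ge\delta/d_2$ require $N_\delta\ge c\,\delta^{-3/2}$.
\end{thm}

\begin{thm}[Cube-root law]\label{thm:leak}
Fix $\rho,\sigma$ and suppose that $C$ leaks. Then, for every starting point,
\begin{align*}
n^{-1/3}(U_n,V_n)&\to\zeta, & n^{2/3}(\eta_1E_{1,n},\eta_2E_{2,n})&\to\zeta/3,\\
n^{1/3}\big(\hat F-D(z_n)\big)&\to\kappa, & n^{1/3}\big(\hat F-F(\Gamma_n)\big)&\to2\kappa,
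\end{align*}
and $\|\Gamma_n-\hat\Gamma\|\asymp n^{-1/3}$. Consequently, as $\delta\to0$,
\[
\delta^{3/2}N_\delta\to\max\Big\{\frac{\|U_*\|}{3\eta_1},\frac{\|V_*\|}{3\eta_2}\Big\}^{3/2},
\]
and the returned operator has distance $\asymp\sqrt\delta$ from $\hat\Gamma$.
\end{thm}

\begin{thm}[Singular marginals without leakage]\label{thm:noleak}
Fix $\rho,\sigma$, at least one of them singular, and suppose that $C$ does not leak. Then, for every starting point,
\[
f_n\asymp g_n\asymp\|\Gamma_n-\hat\Gamma\|\asymp\frac1n,\qquad \|z_n\|\asymp\log n,\qquad N_\delta\asymp\frac1\delta
\]
as $n\to\infty$ and $\delta\to0$.
\end{thm}

Together with the linear rate of \cite{RvR} for $\rho,\sigma>0$, the last two theorems cover every instance. The proofs rest on the following lemma. It says that, in the directions that matter, the alternating method is a gradient ascent for the metric $\q$.

\begin{lemma}[Effective metric]\label{lem:metric}
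With a uniform constant $K$,
\[
\big|\langle z_n,E(z_n)\rangle-\q(z_n,w_n)\big|\le K\big(g_n+\|z_n\|g_n^2\big).
\]
If $\Gamma_n\to\hat\Gamma$, then also $\langle y,E(z_n)\rangle=\q(y,w_n)+o(g_n)$ for each fixed $y\in\cR$.
\end{lemma}

\section{Proof of Lemma \ref{lem:metric} and Theorem \ref{thm:worst}}

Dividing $C$, $z_0$, $\varepsilon$ and the step sizes by $\varepsilon$ leaves $\Gamma_n$ and $E_{i,n}$ unchanged and divides $z_n,F,D,\zeta,\kappa$ by $\varepsilon$. So in all proofs we take $\varepsilon=1$. The letters $K,c$ denote positive constants that may change from line to line. In this section they are uniform unless stated otherwise. The facts we need on the matrix exponential are collected in Appendix \ref{app:exp}.

Put $X(z)=z^\oplus-C$, $f=\hat F-D$ and $\tilde F(\Gamma)=F(\Gamma)+1-\tr\Gamma$. By Klein's inequality, the relative entropy satisfies
\begin{equation}\label{eq:klein}
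S(\Gamma\|\Gamma'):=\tr(\Gamma\log\Gamma-\Gamma\log\Gamma'-\Gamma+\Gamma')\ge\frac{\|\Gamma-\Gamma'\|^2}{2\max\{\|\Gamma\|,\|\Gamma'\|\}}.
\end{equation}
Inserting the definitions gives, for all $z$ and all $\Gamma\ge0$,
\begin{equation}\label{eq:identity}
f(z)=\hat F-\tilde F(\Gamma)+\langle z,\cA\Gamma-\mu\rangle+S(\Gamma\|\Gamma(z)).
\end{equation}
The choices $\Gamma=\hat\Gamma$ and $\Gamma=\Gamma(z)$ yield
\begin{equation}\label{eq:gap}
f(z)=S(\hat\Gamma\|\Gamma(z))=\hat F-\tilde F(\Gamma(z))-\langle z,E(z)\rangle.
\end{equation}

\begin{lemma}[Dual functional improvement]\label{lem:ascent}
On the convex set $\cZ=\{z\colon D(z)\ge D(z_0)\}$ one has $X(z)\le K$ and $\tr((\rho\otimes\sigma)X(z))\ge-K$. Each half-step of the algorithm, with increment $u$, raises $D$ by at least $c\|u\|^2$. In particular $f_n-f_{n+1}\ge cg_n^2$ and $\sum_ng_n^2\le K$. Moreover, with uniform constants,
\[
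g_n\asymp\max\{\|E_{1,n}\|,\|E_{2,n}\|\}\asymp\|E(z_n)\|.
\]
\end{lemma}

\begin{proof}
For $z\in\cZ$ and $X=X(z)$, the inequality $D(z)\ge D(z_0)\ge-K$ gives
\[
-K\le\tr((\rho\otimes\sigma)X)-\tr e^X\le\lambda_{\max}(X)-e^{\lambda_{\max}(X)}.
\]
This proves the first claim. Consider a half-step in $U$ from $z\in\cZ$. Then $\tr_2\Gamma(z)=\rho-u/\eta_1$, so $\|u\|\le K$. By the Golden-Thompson inequality, the trace after the step is at most $\tr((\rho-u/\eta_1)e^u)$. As $\rho\le1/\eta_1$, the gain in $D$ is at least
\[
\eta_1^{-1}\tr\big(u(e^u-1)\big)-\tr\big(\rho(e^u-1-u)\big)\ge\eta_1^{-1}\tr(ue^u-e^u+1)\ge c\|u\|^2.
\]
The same holds for $V$, so all half-steps stay in $\cZ$. The bound on the sum follows from $0\le f_n\le f_0\le K$. Finally, write $w_n=(u,v)$ and $\Delta=\Gamma(U_{n+1},V_n)-\Gamma_n$. Then
\begin{equation}\label{eq:E}
E(z_n)=\big(u/\eta_1,\ v/\eta_2+\tr_1\Delta\big),\qquad\|\Delta\|\le K\|u\|,
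\end{equation}
which gives the last claim.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:metric}]
We keep the notation of \eqref{eq:E}. By Taylor's formula,
\[
\tr\Delta=\tr\big(\Gamma_n(u\otimes\id)\big)+O(g_n^2)=\tr(\rho u)+O(g_n^2).
\]
So for any $y=(U,V)$, with $\alpha=\tr(\rho U)$, Equation \eqref{eq:E} gives
\begin{equation}\label{eq:metric}
\langle y,E(z_n)\rangle=\q(y,w_n)+\tr\big((\id\otimes(V+\alpha))\Delta\big)+O(\|y\|g_n^2).
\end{equation}
Let $X_s=X(U_n+su,V_n)$. Since $\dexp_{X_s}$ is self-adjoint, the middle term equals
\[
\int_0^1\big\langle u\otimes\id,\ \dexp_{X_s}(\id\otimes(V+\alpha))\big\rangle\,\mathrm ds.
\]
If $y\in\cR$, then $(\id\otimes(V+\alpha))\Pi=0$ by \eqref{eq:cone}. If also $\Gamma_n\to\hat\Gamma$, the integral is therefore $o(g_n)$ by \eqref{eq:J}. This is the second claim.

For the first claim take $y=z_n$. It suffices to bound $\dexp_{X_s}(\id\otimes(V_n+\alpha))$ uniformly. The number $\lambda_{\max}(V_n)+\alpha$ lies between $\tr((\rho\otimes\sigma)z_n^\oplus)$ and $\lambda_{\max}(z_n^\oplus)$, so it is bounded by Lemma \ref{lem:ascent}. It remains to treat $Y=\id\otimes(\lambda_{\max}(V_n)-V_n)$, which satisfies
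\[
0\le Y\le\lambda_{\max}(X_s+C)-(X_s+C)\le K_0-X_s
\]
with a uniform $K_0$. In an eigenbasis of $X_s$, for eigenvalues $x_i\ge x_j$, we get $|Y_{ij}|\le\sqrt{Y_{ii}Y_{jj}}\le K_0-x_j$. The corresponding entry of $\dexp_{X_s}(Y)$ thus has modulus at most
\[
e[x_i,x_j](K_0-x_j)=e[x_i,x_j](K_0-x_i)+e^{x_i}-e^{x_j}\le e^{x_i}(K_0-x_i+1)\le e^{K_0},
\]
where $e[\cdot,\cdot]$ is the divided difference of the exponential.
\end{proof}

The next estimate comes from a rounding argument, given in Appendix \ref{app:round}.

\begin{lemma}[Rounding]\label{lem:round}
If $\Gamma\ge0$ and $g=\|\cA\Gamma-\mu\|\le K_0$, then $\hat F-\tilde F(\Gamma)\le K\sqrt g$, where $K$ depends only on $K_0,d_1,d_2,C$.
\end{lemma}

\begin{proposition}[Relation between rounding error and rate]\label{prop:sum}
Let $0<a<1$ and suppose that $\hat F-\tilde F(\Gamma_n)\le K_1g_n^a$ for all $n$. Then, for $n\ge1$,
\[
nf_n+\|z_n\|^2+n^2\min_{k<n}g_k^2\le Kn^{(2-2a)/(2-a)},
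\]
where $K$ is uniform apart from its dependence on $a$ and $K_1$.
\end{proposition}

\begin{proof}
We have $\q(z_{k+1})-\q(z_k)=2\q(z_k,w_k)+\q(w_k)$ and $g_k\le K$. So \eqref{eq:gap} and Lemma \ref{lem:metric} give
\[
f_k+\tfrac12\big(\q(z_{k+1})-\q(z_k)\big)\le K\big(g_k^a+\|z_k\|g_k^2\big).
\]
Put $\Sigma=\sum_{k<n}f_k$ and $R=\max_{k\le n}\|z_k\|$. Summing over $k<m$ for each $m\le n$, and using $\sum g_k^2\le K$, we obtain
\[
\Sigma+R^2\le K\Big(1+R+\sum_{k<n}g_k^a\Big).
\]
By Lemma \ref{lem:ascent} and summation by parts,
\begin{equation}\label{eq:weighted}
\sum_{k<n}(k+1)g_k^2\le K\sum_{k<n}(k+1)(f_k-f_{k+1})\le K\Sigma.
\end{equation}
H\"older's inequality now yields
\[
\sum_{k<n}g_k^a\le(K\Sigma)^{a/2}\Big(\sum_{k<n}(k+1)^{-a/(2-a)}\Big)^{1-a/2}\le K\Sigma^{a/2}n^{1-a}.
\]
By Young's inequality, $\Sigma+R^2\le Kn^{(2-2a)/(2-a)}$. The claim follows from $nf_n\le\Sigma$ and \eqref{eq:weighted}.
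\end{proof}

\begin{lemma}[Trial states]\label{lem:trial}
For every $T\in\cT$ there is a constant $K_T$, depending also on $\mu$, such that for all $z$ and all $0\le t\le1$
\[
f(z)\ge-2t\re\tr(CT)+t^2\tr\big(z^\oplus T\hat\Gamma^{-1}T^\dagger\big)-K_Tt^2.
\]
\end{lemma}

\begin{proof}
Let $B=\hat\Gamma^{1/2}+tT\hat\Gamma^{-1/2}$ and
\[
\Gamma=BB^\dagger=\hat\Gamma+t(T+T^\dagger)+t^2T\hat\Gamma^{-1}T^\dagger.
\]
Since $\Pi T=0$, we have $B^\dagger B=\hat\Gamma+t^2\hat\Gamma^{-1/2}T^\dagger T\hat\Gamma^{-1/2}$. This operator is supported on $\ran\Pi$, where $\hat\Gamma>0$, and has the same non-zero eigenvalues as $\Gamma$. Hence $S(\Gamma)=S(\hat\Gamma)+O(t^2)$. Insert $\Gamma$ into \eqref{eq:identity} and use $\cA T=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:worst}]
By Lemmas \ref{lem:ascent} and \ref{lem:round}, Proposition \ref{prop:sum} applies with $a=1/2$ and a uniform $K_1$. It gives the bounds on $f_n$ and $z_n$. It also gives $\min_{k<n}g_k\le Kn^{-2/3}$, whence $N_\delta\le K\delta^{-3/2}$. The convergence $\Gamma_n\to\hat\Gamma$ follows from \eqref{eq:klein} and \eqref{eq:gap}.

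Now let $C$ be interacting. The operators $|\phi'\rangle\langle\phi|$ with $\phi'\perp\phi$ span the traceless operators. Tensor products of traceless operators span the orthogonal complement of the tensor sums. Hence there are unit vectors $\phi'\perp\phi$ and $\psi'\perp\psi$ such that $T=|\phi'\rangle\langle\phi|\otimes|\psi'\rangle\langle\psi|$ has $\tr(CT)<0$. Let $f$ and $E$ refer to the pure marginals $\mu=(|\phi\rangle\langle\phi|,|\psi\rangle\langle\psi|)$, which depend only on $C$. Then $T\in\cT$. Lemma \ref{lem:trial}, with $t$ a small multiple of $(1+\|z\|)^{-1}$, bounds $f$ from below. If $\|E(z)\|\le1$, then \eqref{eq:gap} and Lemma \ref{lem:round} bound it from above:
\[
\frac{c}{1+\|z\|}\le f(z)\le K\|E(z)\|^{1/2}+\|z\|\,\|E(z)\|.
\]
Consequently
\begin{equation}\label{eq:static}
\|E(z)\|\ge c\,(1+\|z\|)^{-2}\qquad\text{for all }z.
\end{equation}
Run the algorithm with the marginals $\mu'=(1-\delta)\mu+\delta(\id/d_1,\id/d_2)$, and let $z$ be its iterate of index $N_\delta-1$. By Lemma \ref{lem:ascent}, $\|\mu'-\cA\Gamma(z)\|\le K\delta$, so $\|E(z)\|\le K\delta$. By the first part, $1+\|z\|\le KN_\delta^{1/3}$. Now \eqref{eq:static} gives $N_\delta\ge c\,\delta^{-3/2}$.
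\end{proof}

\section{Proof of Theorem \ref{thm:leak} and Theorem \ref{thm:noleak}}

From now on $\mu$ is fixed, $r=\operatorname{rank}\Pi<d$, and constants may depend on $\mu$. The marginals of $\Gamma_n$ are positive definite, so $g_n>0$ for all $n$, and $N_\delta\to\infty$ as $\delta\to0$.

For an operator $A$ write $A^{00}=\Pi A\Pi$, $A^{10}=\Pi^\perp A\Pi$ and $A^{11}=\Pi^\perp A\Pi^\perp$. Let $X=X(z)$ have eigenvalues $x_1\ge\dots\ge x_d$. If $e^X$ is close to $\hat\Gamma$, then $x_r>x_{r+1}$, and we denote the spectral projection for $x_1,\dots,x_r$ by $\Pi_X$. Put
\[
M=1+\|X\|,\qquad\theta=\|\Pi-\Pi_X\|,\qquad\lambda=e^{x_{r+1}},
\]
and write $M_n,\theta_n,\lambda_n$ when $z=z_n$. Let $\Phi_X$ be the third derivative of $\tr\exp$ at $X$. The following estimates do not involve the algorithm. They are proved in Appendix \ref{app:block}.

\begin{lemma}[Block estimates]\label{lem:block}
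Let $\Gamma=\Gamma(z)$ be sufficiently close to $\hat\Gamma$, and let $g=\|E(z)\|$.
\begin{enumerate}
\item[(a)] One has $\lambda+\theta^2\asymp\tr\Gamma^{11}\le Kg$ and $\|\Gamma^{10}\|\le K\theta$. Moreover $\|\cA\Gamma^{00}-\mu\|\le Kg$ and $\operatorname{dist}(\Gamma^{10},\cT)\le Kg$.
\item[(b)] $\hat F-\tilde F(\Gamma)\le-2\re\tr(C\Gamma^{10})+Kg^{3/4}$.
\item[(c)] $\|\Gamma-\hat\Gamma\|\le K(g+\theta+M\theta^2)$ and $f(z)\le K(\lambda+g^2+M\theta^2)$.
\item[(d)] If $C$ does not leak, then $\theta\log(1/g)\le KMg$.
\item[(e)] Let $A=u\otimes\id$ and $B=\id\otimes v$ be self-adjoint, $W=A+B$ and $\gamma\ge\|A\|+\|B\|+g$. Then $|\Phi_X[A,B,W]|\le\frac12\langle W,\dexp_XW\rangle+KM\gamma^4$.
\end{enumerate}
\end{lemma}

Proposition \ref{prop:sum} controls only the smallest of the first $n$ increments. To control all of them, we construct a quantity comparable to $g_n^2$ that is almost monotone. Number the half-steps by
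\[
Y_{2n}=X(U_n,V_n),\qquad Y_{2n+1}=X(U_{n+1},V_n),
\]
and let $\varphi_k$ be the value of $f$ at the $k$-th of these points, so that $\varphi_{2n}=f_n$. The difference $Z_k=Y_{k+1}-Y_k$ equals $u_k\otimes\id$ or $\id\otimes u_k$, where $u_k$ is the increment of the half-step. With $\eta$ the step size of that half-step, put
\[
\Delta_k=e^{Y_{k+1}}-e^{Y_k},\qquad a_k=\frac{\|u_k\|^2}{\eta},\qquad b_k=\langle Z_k,\Delta_k\rangle,\qquad G_k=a_k+a_{k+1}-b_k.
\]

\begin{proposition}[Almost monotonicity of the marginal error]\label{prop:mono}
For all sufficiently large $j$ and all $k\ge j$,
\begin{equation}\label{eq:mono}
G_k\le G_j\exp\big(Kk^{1/3}(\varphi_j-\varphi_{k+1})\big).
\end{equation}
Moreover, for all sufficiently large $n$,
\begin{equation}\label{eq:last}
g_n^2\le Kf_{\lceil n/2\rceil}/n.
\end{equation}
\end{proposition}

\begin{proof}
Let $\gamma_k^2=a_k+a_{k+1}$. We know that $\gamma_k\to0$ and $e^{Y_k}\to\hat\Gamma$. So for large $k$ we have $\tr e^X\le3/2$ on the convex hull of $Y_k,Y_{k+1},Y_{k+2}$. By \eqref{eq:hess} and $\eta\le1/2$, this gives $0\le b_k\le\frac34a_k$, and hence $\frac14\gamma_k^2\le G_k\le\gamma_k^2$.

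Put $W=Z_k+Z_{k+1}$, $\bar J=\int_0^1\dexp_{Y_k+sW}\mathrm ds$ and $I=\langle W,\bar JW\rangle$. Then $\bar JW=\Delta_k+\Delta_{k+1}$. By the update rule, $u_{k+2}-u_k$ is $-\eta$ times the appropriate partial trace of $\bar JW$. Writing $p=\|u_{k+2}-u_k\|^2/\eta$, we therefore have
\[
p=-\langle Z_{k+2}-Z_k,\bar JW\rangle,\qquad a_{k+2}-a_k=p-2\langle Z_k,\Delta_k+\Delta_{k+1}\rangle.
\]
The first identity, the Cauchy-Schwarz inequality for $\bar J$ and \eqref{eq:hess} give $p\le(\frac34pI)^{1/2}$, that is, $p\le\frac34I$. The second one gives
\begin{equation}\label{eq:Gdiff}
G_{k+1}-G_k=p-I+\big(\langle Z_{k+1},\Delta_k\rangle-\langle Z_k,\Delta_{k+1}\rangle\big).
\end{equation}

Expand $\Delta_k$ and $\Delta_{k+1}$ around $X=Y_{k+1}$. The quadratic terms in the bracket cancel by the symmetry of the Hessian, and the bracket equals
\[
-\tfrac12\Phi_X[Z_k,Z_{k+1},W]+O(\gamma_k^4).
\]
As the fourth derivative of $\tr\exp$ is bounded, the same holds for every $X=Y_k+sW$ with $0\le s\le1$. At these points the marginal error is at most $K\gamma_k$, by \eqref{eq:E} and its analogue for odd $k$. Also $M\le Kk^{1/3}$ by Theorem \ref{thm:worst}. Apply Lemma \ref{lem:block}(e) and average over $s$. The bracket is then at most $\frac14I+Kk^{1/3}\gamma_k^4$, so \eqref{eq:Gdiff} yields
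\[
G_{k+1}\le G_k\big(1+Kk^{1/3}\gamma_k^2\big).
\]
Since $\gamma_k^2\le K(\varphi_k-\varphi_{k+2})$ by Lemma \ref{lem:ascent}, this implies \eqref{eq:mono}.

For $k=2n$ and $n<j\le2n$, the exponent in \eqref{eq:mono} is bounded by Theorem \ref{thm:worst}. Hence
\[
ng_n^2\le KnG_{2n}\le K\sum_{n<j\le2n}G_j\le K\varphi_{n+1}\le Kf_{\lceil n/2\rceil}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:leak}]
By Theorem \ref{thm:worst} and \eqref{eq:last}, $g_n\le Kn^{-2/3}$. Lemma \ref{lem:block}(a) gives $\theta_n\le Kn^{-1/3}$, and then (c) gives $\|\Gamma_n-\hat\Gamma\|\le Kn^{-1/3}$. In particular the sequence
\[
\big(n^{-1/3}z_n,\ n^{2/3}w_n,\ n^{1/3}\Gamma_n^{10},\ n^{1/3}f_n\big)
\]
is bounded. Let $(\bar z,\bar w,\bar T,\bar f)$ be any of its accumulation points.

\emph{Step 1: inequalities in the limit.} Lemma \ref{lem:ascent} gives $\bar z^\oplus\le0$ and $\tr((\rho\otimes\sigma)\bar z^\oplus)\ge0$, so $\bar z\in\cR$. Lemma \ref{lem:block}(a) gives $\bar T\in\cT$. Lemma \ref{lem:trial} with $t=n^{-1/3}$ gives $\bar f\ge h(\bar z)$. By \eqref{eq:gap}, Lemma \ref{lem:block}(b) and Lemma \ref{lem:metric},
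\begin{equation}\label{eq:upperT}
\bar f\le-2\re\tr(C\bar T)-\q(\bar z,\bar w).
\end{equation}
Let $y\in\cR$. Then $\langle y,E(z_n)\rangle=-\tr(y^\oplus\Gamma_n^{11})$. Positivity of the Schur complement gives $\Gamma_n^{11}\ge\Gamma_n^{10}(\Gamma_n^{00})^{-1}(\Gamma_n^{10})^\dagger$. By the second part of Lemma \ref{lem:metric} and the definition of $h$,
\[
\q(y,\bar w)\ge-\tr\big(y^\oplus\bar T\hat\Gamma^{-1}\bar T^\dagger\big)\ge-2\re\tr(C\bar T)-h(y).
\]
Altogether,
\begin{equation}\label{eq:evi}
h(\bar z)\le\bar f\le h(y)+\q(y-\bar z,\bar w)\qquad\text{for all }y\in\cR.
\end{equation}

\emph{Step 2: potentials and values.} The optimality condition for \eqref{eq:zeta} reads $h(\bar z)\ge h(\zeta)-\frac13\q(\zeta,\bar z-\zeta)$. Combined with \eqref{eq:evi} for $y=\zeta$, it gives
\[
\q(\bar z-\zeta,\ \bar w-\zeta/3)\le0.
\]
For $e_n=z_n-n^{1/3}\zeta$ we have
\[
n^{1/3}\big(\q(e_{n+1})-\q(e_n)\big)=2\q\big(n^{-1/3}z_n-\zeta,\ n^{2/3}w_n-\zeta/3\big)+O(1/n).
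\]
Since the accumulation point was arbitrary, the limit superior of the left side is at most $0$. Summation gives $\q(e_n)=o(n^{2/3})$, that is, $n^{-1/3}z_n\to\zeta$.

Now \eqref{eq:evi} with $y=\bar z=\zeta$ gives $\bar f=\kappa$, so $n^{1/3}f_n\to\kappa$. With $y=s\zeta$ it gives $\kappa\le\kappa/s+(s-1)\q(\zeta,\bar w)$ for all $s>0$. Equality holds at $s=1$, so
\begin{equation}\label{eq:radial}
\q(\zeta,\bar w)=\kappa.
\end{equation}
By Lemma \ref{lem:metric}, this means $n^{1/3}\langle z_n,E(z_n)\rangle\to\kappa$. Together with \eqref{eq:gap} and $|\tr\Gamma_n-1|\le Kg_n$, it proves $n^{1/3}(\hat F-F(\Gamma_n))\to2\kappa$. Further, \eqref{eq:upperT} becomes $-\re\tr(C\bar T)\ge\kappa$. Thus $\|\Gamma_n-\hat\Gamma\|\ge\|\Gamma_n^{10}\|\ge cn^{-1/3}$ for large $n$.

\emph{Step 3: marginal errors.} By Taylor's formula, $\varphi_k-\varphi_{k+1}=a_k-\frac12b_k+O(\|u_k\|^3)$. Therefore
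\[
G_k=2(\varphi_k-\varphi_{k+1})+a_{k+1}-a_k+O(k^{-2}).
\]
Fix $0<s<1$, put $m=\lceil sn\rceil$, and average \eqref{eq:mono} with $k=2n$ over $2m\le j<2n$. This gives
\[
G_{2n}\le\frac{f_m-f_n+O(1/n)}{n-m}\,\exp\big(Kn^{1/3}(f_m-f_{n+1})\big),
\]
with $K$ independent of $s$. Hence
\[
\limsup_{n\to\infty}n^{4/3}G_{2n}\le\kappa\,\frac{s^{-1/3}-1}{1-s}\,\exp\big(K\kappa(s^{-1/3}-1)\big),
\]
and the right side tends to $\kappa/3$ as $s\to1$. With $J$ from \eqref{eq:J}, it follows that $\mathfrak p(\bar w)\le\kappa/3$ for the quadratic form
\[
\mathfrak p(U,V)=\frac{\|U\|^2}{\eta_1}+\frac{\|V\|^2}{\eta_2}-\big\langle U\otimes\id,J(U\otimes\id)\big\rangle.
\]
This form is positive definite by \eqref{eq:hess}. By \eqref{eq:cone}, $J(U_*\otimes\id)=\tr(\rho U_*)\hat\Gamma$, so the bilinear forms satisfy $\mathfrak p(\zeta,\cdot)=\q(\zeta,\cdot)$. Using \eqref{eq:radial} and $\q(\zeta)=3\kappa$, we find
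\[
\mathfrak p(\bar w-\zeta/3)\le\frac\kappa3-\frac{2\kappa}3+\frac\kappa3=0.
\]
Thus $n^{2/3}w_n\to\zeta/3$. Since $w_n=(\eta_1E_{1,n},\eta_2E_{2,n})$ and $N_\delta\to\infty$, the statements on $N_\delta$ and on the returned operator follow.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:noleak}]
We begin with the upper bounds. As $C$ does not leak, Lemma \ref{lem:block}(a) gives $|\tr(C\Gamma_n^{10})|\le Kg_n$. By (b), $\hat F-\tilde F(\Gamma_n)\le Kg_n^{3/4}$ for large $n$, and hence for all $n$ because $g_n>0$. Proposition \ref{prop:sum} with $a=3/4$ and \eqref{eq:last} give
\[
M_n\le Kn^{1/5},\qquad f_n\le Kn^{-3/5},\qquad g_n\le Kn^{-4/5}.
\]
In the rest of the proof $n$ is large. By (d), $M_n\theta_n^2\le KM_n^3g_n^2\le Kg_n$, so (a) and (c) give $f_n\le Kg_n$. By Lemma \ref{lem:ascent}, $f_n-f_{n+1}\ge cf_n^2$. Hence $1/f_{n+1}\ge1/f_n+c$ and $f_n\le K/n$. Now \eqref{eq:last} gives $g_n\le K/n$, and by summation $\|z_n\|+M_n\le K\log n$. Using (d) again we get $\theta_n\le Kg_n$, and (c) gives $\|\Gamma_n-\hat\Gamma\|\le Kg_n$.

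For the lower bounds put $m=\lceil n/2\rceil$. By Weyl's perturbation inequality,
\begin{equation}\label{eq:weyl}
|\log\lambda_{n+1}-\log\lambda_n|\le Kg_n\le K/n,
\end{equation}
so $\lambda_m\le K\lambda_n$. By (c) and \eqref{eq:last}, $f_n\le K\lambda_n+Kf_m(\log n)/n$. Thus $f_n/\lambda_n\le K+\frac12f_m/\lambda_m$, and $f_n/\lambda_n$ is bounded. Then \eqref{eq:last} gives $g_n^2\le K\lambda_n/n$, and by \eqref{eq:weyl}
\[
\lambda_{n+1}^{-1/2}\le\lambda_n^{-1/2}(1+Kg_n)\le\lambda_n^{-1/2}+Kn^{-1/2}.
\]
Summation yields $\lambda_n\ge c/n$, so $g_n\ge c/n$ by (a). This gives $N_\delta\asymp1/\delta$, as well as $f_n\ge c\sum_{k\ge n}g_k^2\ge c/n$ and $\|\Gamma_n-\hat\Gamma\|\ge c\|E(z_n)\|\ge c/n$. Finally, $\lambda_n\le K/n$ forces $\|z_n\|\ge c\log n$.
\end{proof}

\section{Examples}

We solve the limit problem \eqref{eq:zeta} in two cases, for general $\varepsilon$.

\subsection{Two pure qubits}
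Let $\rho=\sigma=|0\rangle\langle0|$ on $\mathbb C^2$ and $\eta_1=\eta_2=\eta$. Then $\cT$ is spanned by $|11\rangle\langle00|$, so $C$ leaks exactly when $\omega=|\langle11|C|00\rangle|$ is non-zero. The cone $\cR$ consists of the pairs
\[
\big(\alpha-a|1\rangle\langle1|,\ -\alpha-b|1\rangle\langle1|\big),\qquad\alpha\in\mathbb R,\quad a,b\ge0,
\]
and $h=\omega^2/(a+b)$. By symmetry and uniqueness the minimiser has $\alpha=0$ and $a=b$. Minimising $\omega^2/(2a)+a^2/(3\eta)$ gives $a^3=3\eta\omega^2/4$. So for $\omega\neq0$
\[
\hat F-D(z_n)\sim\Big(\frac{\omega^4}{6\eta n}\Big)^{1/3},\qquad N_\delta\sim\frac{\omega}{6\eta}\,\delta^{-3/2}.
\]
The experiment in \cite[Sec.\ 4]{RvR} has $\omega\approx2.286$, $\eta\le\varepsilon/2\approx1.072$ and $\delta=10^{-8}$, and takes $3084$ iterations for its positive definite marginals. For the pure marginals above, the leading term of $N_\delta$ exceeds $3\cdot10^{11}$.

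\subsection{Drift along the degenerate direction}
Let $\rho=|0\rangle\langle0|$ on $\mathbb C^2$ and $\sigma>0$, so that $\hat\Gamma=\rho\otimes\sigma$. Let $B=\langle1|C|0\rangle$, an operator on $\HH_2$, and put $\nu=\tr(\sigma B^\dagger B)-|\tr(\sigma B)|^2$. Here $\cT=\{|1\rangle\langle0|\otimes t\colon\tr t=0\}$, and $C$ leaks exactly when $\nu>0$. The cone consists of the pairs $(\alpha-a|1\rangle\langle1|,-\alpha)$ with $a\ge0$, and
\[
h=\frac\nu a,\qquad\q=\tau\alpha^2+\frac{(a-\alpha)^2}{\eta_1},\qquad\tau=\frac1{\eta_1}+\frac{d_2}{\eta_2}-\frac1\varepsilon.
\]
Minimisation gives
\[
a^3=3\nu\Big(\eta_1+\frac1\tau\Big),\qquad\alpha=\frac a{1+\eta_1\tau},\qquad\kappa^3=\frac{\nu^2}{3(\eta_1+1/\tau)}.
\]
So $V_n\sim-\alpha n^{1/3}\,\id$ diverges although $\sigma$ is positive definite. The term $-1/\varepsilon$ in $\tau$ comes from evaluating $E_{2,n}$ at $U_{n+1}$ rather than at $U_n$, and it lowers the leading constant $\kappa$.

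\appendix

\section{Derivatives of the matrix exponential}\label{app:exp}

Let $e[x,y]$ and $e[x,y,t]$ denote divided differences of the scalar exponential. In an eigenbasis of a self-adjoint $X$ with eigenvalues $x_i$, the Daleckii-Krein formulas (cf.\ \cite[Sec.\ V.3]{Bha}) read
\begin{align}
(\dexp_XA)_{ij}&=e[x_i,x_j]A_{ij},\nonumber\\
\Phi_X[A,B,W]&=\sum_{i,j,l}e[x_i,x_j,x_l]\,W_{ij}(A_{jl}B_{li}+B_{jl}A_{li}).\label{eq:third}
\end{align}
In particular $\dexp_X$ is self-adjoint and positive. Divided differences of any order are positive and at most the exponential of their largest argument. Hence each derivative of $\exp$ is bounded on every set $\{X\le K\}$. For $x\ge y$ one has the elementary inequalities
\begin{equation}\label{eq:mean}
\frac{e^x}{1+x-y}\le e[x,y]\le\frac{e^x+e^y}2.
\end{equation}
The second one gives, for self-adjoint $Z=u\otimes\id$ or $Z=\id\otimes u$,
\begin{equation}\label{eq:hess}
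\langle Z,\dexp_XZ\rangle\le\tr(e^XZ^2)\le\tr(e^X)\,\|u\|^2.
\end{equation}
Finally, $\dexp_XA=\int_0^1e^{sX}Ae^{(1-s)X}\,\mathrm ds$. By dominated convergence,
\begin{equation}\label{eq:J}
\dexp_X\to J\quad\text{as }e^X\to\hat\Gamma,\qquad J(A):=\int_0^1\hat\Gamma^sA\hat\Gamma^{1-s}\,\mathrm ds=J(\Pi A\Pi).
\end{equation}

\section{Rounding to the prescribed marginals}\label{app:round}

The construction is a non-commutative form of the rounding in \cite{AWR}, with contractions of the kind used in \cite{DR}. See \cite{CL} for rounding in other semidefinite programs. Comparing spectra rather than operators avoids a logarithmic loss in the entropy.

\begin{proof}[Proof of Lemma \ref{lem:round}]
We may assume $g>0$. Put
\[
A=\rho^{1/2}(\rho+g)^{-1/2},\qquad B=\sigma^{1/2}(\sigma+g)^{-1/2},\qquad N=A\otimes B.
\]
Then $0\le A,B\le1$ and $\tr_2(N\Gamma N)\le A(\tr_2\Gamma)A\le A(\rho+g)A=\rho$. Likewise $\tr_1(N\Gamma N)\le\sigma$. From $(1-N)^2\le1-N^2\le(1-A^2)\oplus(1-B^2)$ and $(1-A^2)(\rho+g)=g$ we get
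\[
\|(1-N)\Gamma^{1/2}\|^2\le\tr\Gamma-\tr(N\Gamma N)\le(d_1+d_2)g.
\]
Also $|\tr\Gamma-1|\le Kg$. The deficits $(\rho',\sigma')=\mu-\cA(N\Gamma N)$ are therefore positive semi-definite with a common trace $t\le Kg$. Put $\Gamma'=N\Gamma N+\rho'\otimes\sigma'/t$, omitting the last term if $t=0$. Then $\cA\Gamma'=\mu$ and $\|\Gamma'-\Gamma\|\le K\sqrt g$.

The ordered eigenvalues of $N\Gamma N$ are termwise at most those of $\Gamma'$. They are also at most those of $\Gamma$, being the eigenvalues of $\Gamma^{1/2}N^2\Gamma^{1/2}\le\Gamma$. The three traces differ by at most $Kg$, so corresponding eigenvalues of $\Gamma$ and $\Gamma'$ differ by at most $Kg$. As $x\log x$ is $\frac12$-H\"older continuous on bounded intervals, $|S(\Gamma')-S(\Gamma)|\le K\sqrt g$. Hence $\hat F\le F(\Gamma')\le\tilde F(\Gamma)+K\sqrt g$.
\end{proof}

\section{Eigenvalue and block estimates}\label{app:block}

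\begin{proof}[Proof of Lemma \ref{lem:block}]
Since $\Gamma$ is close to $\hat\Gamma$, the eigenvalues $x_1,\dots,x_r$ are bounded, while $\theta$, $\lambda$ and $g$ are small. Matrix entries refer to an orthonormal eigenbasis $(\xi_i)$ of $X$.

(a) We have $\tr\Gamma^{11}=\sum_ie^{x_i}\|\Pi^\perp\xi_i\|^2$. The sum over $i\le r$ is comparable to $\tr(\Pi^\perp\Pi_X)=\theta^2/2$, and the rest is comparable to $\lambda$. From $\Pi^\perp\le P^\perp\oplus Q^\perp$ we get $\tr\Gamma^{11}\le Kg$. If $A$ commutes with $\Pi_X$, then $A^{10}=\Pi^\perp[A,\Pi-\Pi_X]$. Therefore
\begin{equation}\label{eq:offdiag}
\|\Gamma^{10}\|\le K\theta,\qquad\|X^{10}\|\le2M\theta.
\end{equation}
By cyclicity in the second factor, $\tr_2\Gamma^{10}=\tr_2((P^\perp\otimes Q)\Gamma\Pi)$. So the three operators $\tr_2\Gamma^{00}-\rho$, $\tr_2\Gamma^{10}$ and $(\tr_2\Gamma^{10})^\dagger$ lie in different blocks with respect to $P$. Their sum is $\tr_2\Gamma-\rho-\tr_2\Gamma^{11}=O(g)$, so each of them is $O(g)$. The same holds for $\tr_1$. Since $\cT$ is the kernel of $\cA$ on the finite-dimensional space $\{T\colon T=T^{10}\}$, it follows that $\operatorname{dist}(\Gamma^{10},\cT)\le Kg$.

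(b) As $S$ is convex and unitarily invariant, $S(\Gamma)\ge S(\Gamma^{00})+S(\Gamma^{11})$. By (a), $S(\Gamma^{11})\ge-Kg^{3/4}$. Hence
\[
\tilde F(\Gamma)\ge\tilde F(\Gamma^{00})+2\re\tr(C\Gamma^{10})-Kg^{3/4}.
\]
By Theorem \ref{thm:duality} and (a), computing on $\ran\Pi$,
\[
\tilde F(\Gamma^{00})-\hat F=S(\Gamma^{00}\|\hat\Gamma)+\tr\big((\hat U\oplus\hat V)(\Gamma^{00}-\hat\Gamma)\big)\ge-Kg.
\]

(c) We have $\Pi_X\Pi\Pi_X=\Pi_X+O(\theta^2)$. So polar decomposition gives $\Pi\Pi_X=\Omega+O(\theta^2)$, with a partial isometry $\Omega$ from $\ran\Pi_X$ onto $\ran\Pi$. Since $\|\Pi\Pi_X^\perp\|\le\theta$,
\[
X^{00}=\Omega X\Omega^\dagger+O(M\theta^2),\qquad\Gamma^{00}=\Omega e^X\Omega^\dagger+O(\theta^2).
\]
On $\ran\Pi$ the logarithm is Lipschitz-continuous near $\hat\Gamma$, and thus
\begin{equation}\label{eq:log}
\log\Gamma^{00}=X^{00}+O(M\theta^2).
\end{equation}
Put $s=\|\Gamma^{00}-\hat\Gamma\|$ and $L=X^{00}-\log\hat\Gamma$, so that $\|L\|\le K(s+M\theta^2)$. By Theorem \ref{thm:duality}, $L$ is a tensor sum on $\ran P\otimes\ran Q$. Its summands can be chosen of norm at most $K\|L\|$, so (a) gives $|\langle L,\Gamma^{00}-\hat\Gamma\rangle|\le K\|L\|g$. With \eqref{eq:klein} and \eqref{eq:log},
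\[
cs^2\le\langle\log\Gamma^{00}-\log\hat\Gamma,\ \Gamma^{00}-\hat\Gamma\rangle\le K(s+M\theta^2)g+KM\theta^2s.
\]
Hence $s\le K(g+M\theta^2)$, which together with (a) proves the first bound. As $s\le1$, it also implies $s^2\le K(g^2+M\theta^2)$. By \eqref{eq:gap},
\[
f(z)=S(\hat\Gamma\|\Gamma^{00})+\tr\big(\hat\Gamma(\log\Gamma^{00}-X^{00})\big)+\tr\Gamma^{11}.
\]
The three terms are at most $Ks^2$, $KM\theta^2$ and $K(\lambda+\theta^2)$. This proves the second bound.

(d) If $C$ does not leak, then $\tr(XT)=\langle z,\cA T\rangle-\tr(CT)=0$ for all $T\in\cT$. By (a) and \eqref{eq:offdiag}, $|\tr(X\Gamma^{10})|\le K\|X^{10}\|g\le KM\theta g$. On the other hand,
\[
2\re\tr(X\Gamma^{10})=\big\langle[\Pi,X],[\Pi,\Gamma]\big\rangle=\sum_{i,j}|\Pi_{ij}|^2(x_i-x_j)(e^{x_i}-e^{x_j}).
\]
All terms are non-negative. For $i\le r<j$ we have $(x_i-x_j)(e^{x_i}-e^{x_j})\ge c\log(1/g)$, because $\lambda\le Kg$. The operator $\Theta=\Pi_X\Pi^\perp\Pi_X\ge0$ has trace $\theta^2/2$, so
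\[
\sum_{i\le r<j}|\Pi_{ij}|^2=\tr(\Theta-\Theta^2)\ge\theta^2/4.
\]
Hence $\theta^2\log(1/g)\le KM\theta g$.

(e) The blocks $A^{10}=P^\perp uP\otimes Q$ and $B^{10}=P\otimes Q^\perp vQ$ are orthogonal, so each has norm at most $\|W^{10}\|$. Replacing $\Pi$ by $\Pi_X$ gives
\[
\|\Pi_X^\perp A\Pi_X\|,\ \|\Pi_X^\perp B\Pi_X\|\le\|W\Pi_X\|+3\theta\gamma.
\]
Split the sum \eqref{eq:third} into three parts.
\begin{itemize}
\item The terms with $i\le r$ or $j\le r$ contribute at most $K\gamma^2\|W\Pi_X\|$.
\item The terms with $i,j,l>r$ contribute at most $K\lambda\gamma^3$.
\item The terms with $i,j>r$ and $l\le r$ contribute at most $K\gamma(\|W\Pi_X\|+\theta\gamma)^2$.
\end{itemize}
Since $\lambda+\theta^2\le K\gamma$ by (a), and $\|W\|\le\gamma$, we obtain
\[
|\Phi_X[A,B,W]|\le K\gamma^2\|W\Pi_X\|+K\gamma^4.
\]
The first inequality in \eqref{eq:mean} gives $\|W\Pi_X\|^2\le KM\langle W,\dexp_XW\rangle$. The claim follows from Young's inequality.
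\end{proof}

\end{document}
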